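\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{definition}[prop]{Definition}
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}_\infty}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\hX}{\hat X}
\newcommand{\eps}{\varepsilon}

\title{Visibility of latent variables in max-linear graphical models on trees of transitive tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a max-linear model on a branching tree of transitive tournaments, the edge weights can be identified from the leaves, however deep the graph is. We ask what the observed variables reveal about the latent variables themselves. The probability that a latent variable can be read off exactly, its \emph{visibility}, turns out to be governed by an effective resistance. On an infinite graph this gives a sharp detection level: the source can be seen from infinitely far away when it exceeds $1/d$, and not when it is below $1/d$, where $d$ is a dimension of the graph. For bounded degrees and weights bounded away from one we have $d=0$, so that there is no Kesten--Stigum threshold. Visibility also sets the price of identifiability. If $\kappa_*$ is the smallest visibility, then estimating all weights to within $\eps$ takes $1/(\eps^2\kappa_*)$ observations, up to a logarithmic factor, and an explicit estimator achieves this. On a $b$-ary graph of depth $h$ with weight $c$, the exact order is $\eps^{-2}c^{-h}/h$.
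\end{abstract}

\section{Introduction}

In the recursive max-linear model of \citet{GK}, independent factors enter at the nodes of a directed acyclic graph (DAG) and travel along its edges. On each edge a factor is damped, and at each node it is either passed on or erased by a larger one.

\citet{AS} study this model on a \emph{tree of transitive tournaments} (ttt), a DAG whose skeleton is a block graph. For a ttt with unique source, they characterize the sets of nodes that may be latent without destroying the identifiability of the edge weights. Their criterion is local, and the distance from a latent node to the observed ones plays no part in it. In a binary tree of any depth, for instance, it is enough to observe the leaves. Latent nodes are also considered by \citet{KDK}, who determine when the observed subvector is again recursive max-linear.

The criterion concerns the law of the latent variables. In this paper we ask about their values. Can a flood at the source be recognized from measurements far downstream, and do many distant measurements make up for their distance? We call the probability that a latent variable can be read off exactly from the observed part of its branch its visibility. We determine it up to constant factors for every ttt with unique source and tournaments of bounded size. If the graph branches $b$-fold at every level, the shortest paths from the source have edge weights $c$, and the $b^h$ nodes at depth $h$ are observed, then the visibility of the source is
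\begin{equation}\label{eq:intro}
	\kappa_o\sim c^h\log(b^h),\qquad h\to\infty .
\end{equation}
The number of observed nodes thus enters only through its logarithm.

For other Markov models on trees, this is known as the reconstruction problem, and the answer is different. In an Ising or Gaussian tree with edge correlation $c$, the leaves retain information on the root at all depths as soon as $bc^2>1$ \citep{KS,EKPS,MRS}. Criteria in terms of electrical networks and capacities are given for the Ising model by \citet{EKPS} and \citet{PP}. The link between reconstruction and the sample size needed to learn a latent tree is due to \citet{Mo}. Closest to our setting is the random cluster model of \citet{MS}, in which a state is either copied or replaced by a new one, and the transition occurs at the percolation threshold. In the max-linear model the signal weakens each time it is copied, so that it becomes ever more likely to be erased. As a result, no constant rate of branching is enough.

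We borrow several tools. The upper bound on a latent variable that we use appears in conditional sampling for max-linear models \citep{WS}. The relation between independent percolation on a tree and effective resistance is due to \citet{L90,L92}. Exact recovery of max-linear coefficients from atoms of ratios goes back to \citet{DR} and, for fully observed DAGs, to \citet{GKL}. The probabilities of such ties are concurrence probabilities in the sense of \citet{DRS}.

Three results are new, as far as we know. The first is a two-sided bound on visibility by an effective resistance (Proposition~\ref{prop:res}). The second is the solution of the reconstruction problem on infinite graphs (Proposition~\ref{prop:inf}). The third is a quantitative form of the identifiability theorem of \citet{AS}: an estimator of all edge weights, with a lower bound showing that its sample size is optimal up to a logarithmic factor at every parameter value (Proposition~\ref{prop:est}). For regular graphs the bounds match.

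Section~\ref{sec:def} introduces the model and defines visibility. Section~\ref{sec:vis} treats the recovery of the latent variables and Section~\ref{sec:est} that of the weights. A discussion follows, and the proofs are in the appendices.

\section{Notions and definitions}\label{sec:def}

\subsection{The tree of shortest paths}

A ttt is a connected DAG $\T=(V,E)$ whose skeleton has complete biconnected components, called tournaments. Throughout, $\T$ has a unique source $o$ and no tournament has more than $k$ nodes. The graph is finite except in Section~\ref{ssec:inf}. The parents and children of $v$ are $\pa(v)$ and $\ch(v)$.

A ttt with unique source has no v-structures \citep[Lemma~2.3]{AS}. Hence all parents of a node $v\ne o$ lie in one tournament. We write $v^-$ for the source of that tournament. The edges $(v^-,v)$ form a tree rooted at $o$, the tree of shortest paths. With respect to this tree:
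\begin{itemize}[nosep]
	\item $|v|$ is the depth of $v$;
	\item $K(s)=\{v:v^-=s\}$ is the set of \emph{successors} of $s$;
	\item the \emph{branch} $B(s)$ is the subtree rooted at $s$, including $s$;
	\item for $u\in B(s)$, the set $(s,u]$ consists of the nodes after $s$ on the path from $s$ to $u$.
\end{itemize}
Every edge $(v,w)\in E$ satisfies $v=w^-$ or $v^-=w^-$.

\subsection{The max-linear model}

A variable $G$ is Fr\'echet with scale $m$ if $\P(G\le x)=e^{-m/x}$ for $x>0$. Let $Z=(Z_v,v\in V)$ be independent Fr\'echet variables with scale one. The model is
\begin{equation}\label{eq:model}
	X_v=\bigvee_{i\in\pa(v)}c_{iv}X_i\vee c_{vv}Z_v,\qquad v\in V,
\end{equation}
where $c_{vv}$ is chosen so that $X_v$ has scale one. The parameter space $\Theta$ is the one denoted $\mathring\Theta_*$ in \citet{AS}. It consists of all $\theta=(c_e,e\in E)\in(0,1)^E$ for which every $c_{vv}$ is positive and
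\begin{equation}\label{eq:crit}
	c_{iw}>c_{iv}c_{vw}\qquad\text{whenever }(i,v),(v,w),(i,w)\in E .
\end{equation}
Condition \eqref{eq:crit} says that shortest paths are the only critical ones.

Substituting \eqref{eq:model} into itself within a tournament and using \eqref{eq:crit}, we get, for $v\neq o$,
\begin{equation}\label{eq:N}
	X_v=c_{v^-v}X_{v^-}\vee N_v,\qquad
	N_v=c_{vv}Z_v\vee\bigvee_{i\in\pa(v)\setminus v^-}c_{iv}c_{ii}Z_i .
\end{equation}
The variable $N_v$ is independent of $X_{v^-}$, so its scale is $1-c_{v^-v}$. Thus $c_{oo}=1$ and
\begin{equation}\label{eq:cvv}
	c_{vv}=1-c_{v^-v}-\sum_{i\in\pa(v)\setminus v^-}c_{iv}c_{ii}.
\end{equation}
Attach $N_v$ to the tournament containing $(v^-,v)$. The vectors of these variables are independent across tournaments, but within a tournament they are dependent.

Put $t_o=1$ and $t_v=t_{v^-}/c_{v^-v}$. Then $t_vN_v$ has scale $t_v-t_{v^-}$, and iterating \eqref{eq:N} gives
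\begin{equation}\label{eq:run}
	t_uX_u=t_sX_s\vee\max_{v\in(s,u]}t_vN_v,\qquad u\in B(s).
\end{equation}

\subsection{Visibility}

Let $U\subset V$ be the set of observed nodes. The others are latent. For a node $s$ whose branch meets $U$, equation~\eqref{eq:run} yields the following upper bound on $X_s$:
\begin{equation}\label{eq:hat}
	\hX_s:=\min_{u\in U\cap B(s)}\frac{t_u}{t_s}X_u=X_s\vee M_s,
	\qquad
	M_s:=\min_{u\in U\cap B(s)}\ \max_{v\in(s,u]}\frac{t_v}{t_s}N_v .
\end{equation}
Here $M_s=0$ if $s\in U$. The variable $M_s$ is a function of the factors $Z_i$ with $i\in B(s)\setminus s$, and these factors affect no variable outside $B(s)\setminus s$. Given these factors, the observed variables in $B(s)$ depend on $X_s$ only through $X_s\vee M_s$.

\begin{definition}[Visibility]
	The visibility of $s$ is $\kappa_s=\P(\hX_s=X_s)=\E(1-e^{-1/M_s})$.
\end{definition}

Observed nodes have visibility one. For the source, no other guess does better than $\hX_o$: every measurable $g$ satisfies $\P(g(X_U)=X_o)\le\kappa_o$. Indeed, given the other factors, $X_o$ has no atoms and $X_U$ is constant on $\{X_o<M_o\}$.

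\section{Visibility and effective resistance}\label{sec:vis}

\subsection{Finite graphs}

Let $s$ be a latent node whose branch meets $U$. For $\lambda>0$, give the edge $(v^-,v)$ in $B(s)$ the resistance
\[
	r_\lambda(v)=e^{\lambda(t_v/t_s-1)}-e^{\lambda(t_{v^-}/t_s-1)} .
\]
The effective resistance between $s$ and the observed nodes is
\begin{equation}\label{eq:R}
	R_s(\lambda)=\min_\mu\sum_{v\in B(s)\setminus s}\mu_v^2\,r_\lambda(v),\qquad \mu_v=\mu(B(v)),
\end{equation}
where $\mu$ ranges over the probability measures on $U\cap B(s)$. It can be computed in one pass through the tree by the series and parallel laws. It increases continuously from $0$ to $\infty$ with $\lambda$. Let $\lambda_s$ be the solution of $R_s(\lambda)=1$.

\begin{prop}[Visibility and resistance]\label{prop:res}
	For every $\theta\in\Theta$ and $x>0$,
	\begin{equation}\label{eq:two}
		\frac{1}{1+(k-1)R_s(1/x)}\le\P(\hX_s=X_s\mid X_s=x)\le\frac{2}{1+R_s(1/x)} .
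	\end{equation}
	Moreover,
	\begin{equation}\label{eq:kappa}
		\frac14\min\Bigl(1,\frac{\lambda_s}{\lceil\log_2k\rceil}\Bigr)\le\kappa_s\le\min(1,6\lambda_s).
	\end{equation}
\end{prop}

The bounds do not depend on the depth or the degrees other than through $R_s$. They also ignore the weights off the tree of shortest paths. The factor $k-1$ is the cost of this, and it is nearly the best possible.

\begin{example}[Size of the tournaments]
	Take a single tournament on $k\ge3$ nodes, with latent source $o$, latent second node $j$ and all other nodes observed. For observed $v$, let $c_{ov}=1/2$ and $c_{jv}=1/2-\delta$. Give all other edges the weight $\delta$. For small $\delta$ this defines a point of $\Theta$, and $R_o(\lambda)=(e^\lambda-1)/(k-2)$. As $\delta\to0$ we have $M_o\to Z_j$, so the probability in \eqref{eq:two} tends to $e^{-1/x}=1/\{1+(k-2)R_o(1/x)\}$.
\end{example}

Fix $b\ge2$ and $1>c_1\ge\dots\ge c_b>0$. We call a model \emph{regular of depth $h$} if every node of depth less than $h$ has $b$ successors, reached by edges of weights $c_1,\dots,c_b$, and if $U$ is the set of nodes of the maximal depth $h$. The successors of a node may be grouped into tournaments in any way, and the remaining weights are arbitrary.

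\begin{cor}[Regular models]\label{cor:reg}
	In a regular model of depth $h\to\infty$, the visibility $\kappa_o$ is of exact order $c_1^h\,h$ if $c_1=c_2$, and of exact order $c_1^h\log h$ if $c_1>c_2$. If $c_1=\dots=c_b=c$, then \eqref{eq:intro} holds.
\end{cor}

The best single leaf alone gives a visibility of $c_1^h$. When $c_1>c_2$, all other leaves together improve on it only by a factor of order $\log\log|U|$.

\subsection{Infinite graphs}\label{ssec:inf}

Now let $\T$ be infinite and locally finite, without v-structures, and such that every other node is a descendant of $o$. Tournaments still have at most $k$ nodes. What can be seen from infinitely far away is the tail $\sigma$-field
\[
	\F=\bigcap_{n}\sigma(X_v:|v|\ge n).
\]
The variable $\hX=\lim_n\min_{|u|=n}t_uX_u$ is $\F$-measurable; the limit is increasing by \eqref{eq:run}. A \emph{cutset} is a finite set of nodes that meets every infinite path from $o$ in the tree of shortest paths. Define
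\[
	d=\inf\Bigl\{\lambda>0:\ \inf_{\Pi\text{ cutset}}\ \sum_{v\in\Pi}e^{-\lambda t_v}=0\Bigr\}\in[0,\infty].
\]
This is a dimension of Hausdorff type. For $t_v=|v|+1$ it is the logarithm of the branching number of \citet{L90}. Write $P_x$ for the law of $X$ given $X_o=x$.

\begin{prop}[Detection level]\label{prop:inf}
	The following statements hold.
	\begin{enumerate}[label=(\roman*),nosep]
		\item The laws $P_x$ with $x<1/d$ all coincide on $\F$.
		\item If $x>1/d$, then $P_x(\hX=x)>0$, and $P_x$ differs on $\F$ from every $P_y$ with $y\ne x$.
		\item $\F$ is trivial if and only if it is independent of $X_o$, if and only if $d=0$.
	\end{enumerate}
\end{prop}

\begin{example}[No Kesten--Stigum threshold]
	By \eqref{eq:run}, with $a=1/t_v$,
	\[
		\P(1/X_o>x,\,1/X_v>y)=e^{-\max(x,ay)-(1-a)y}.
	\]
	Integrating shows that the exponential variables $1/X_o$ and $1/X_v$ have correlation $1/t_v$. For a constant weight $c$ this is $c^{|v|}$, as in a Gaussian tree, where the root can be reconstructed if $bc^2>1$. Here, by contrast, $d=0$ whenever the degrees are bounded and $\sup_ec_e<1$: take the levels of the tree as cutsets.
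\end{example}

\begin{example}[Spherical symmetry]
	Suppose that $|K(v)|$ and $t_v$ depend on $|v|$ only. Let there be $L_n$ nodes of depth $n$, with common value $t_n\to\infty$. Every cutset satisfies $\sum_{v\in\Pi}1/L_{|v|}\ge1$, so the levels are the best cutsets and
	\[
		d=\liminf_{n\to\infty}\,(\log L_n)/t_n .
	\]
	With a constant weight, reconstruction therefore requires doubly exponential growth. With $b$ successors per node and weight $n/(n+1)$ on the edges into level $n$, the detection level is $1/\log b$.
\end{example}

\section{Latent variables and sample size}\label{sec:est}

Let $\T$ be finite and known, and let $\theta$ be unknown. By \citet[Proposition~4.2]{AS}, the law of $X_U$ determines $\theta$ if and only if
\begin{enumerate}[label=(I\arabic*),nosep]
	\item $|\ch(s)|\ge2$ for every latent $s$;
	\item $K(s)\ne\varnothing$ for every latent $s$.
\end{enumerate}
Under (I2) every branch meets $U$, so that $\kappa_*=\min_{v\in V}\kappa_v$ is defined and positive. We observe $n$ independent copies of $X_U$.

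\begin{assump}\label{ass}
	Conditions (I1) and (I2) hold, every node has at most $\Delta$ neighbours, and all $c_e$ and $c_{vv}$ are at least $\eta>0$.
\end{assump}

From now on, $C$ denotes positive constants that depend only on $\Delta$ and $\eta$. In particular, they do not depend on the size or the depth of the graph.

\subsection{The price of identifiability}

\begin{prop}[Sample size]\label{prop:est}
	Let Assumption~\ref{ass} hold.
	\begin{enumerate}[label=(\roman*)]
		\item For $0<\eps\le1$, the estimator $\hat\theta$ of Section~\ref{ssec:estimator} satisfies
		\[
			\P\bigl(\|\hat\theta-\theta\|_\infty>\eps\bigr)\le C\sum_{v\in V}\exp(-n\eps^2\kappa_v/C).
		\]
		\item Suppose that some node is latent and that $0<\eps\le1/C$. There exists $\theta'\in\Theta$, satisfying Assumption~\ref{ass} with $\eta/2$, with the following property. If an estimator has error at most $\eps$ in $\|\cdot\|_\infty$ with probability at least $3/4$, both under $\theta$ and under $\theta'$, then $n\ge1/(C\eps^2\kappa_*)$.
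	\end{enumerate}
\end{prop}

The required sample size thus lies between $1/(C\eps^2\kappa_*)$ and $C\log|V|/(\eps^2\kappa_*)$, and $\kappa_*$ is given up to constants by \eqref{eq:kappa}. In regular models the logarithm disappears.

\begin{cor}\label{cor:est}
	In a regular model of depth $h\ge2$ satisfying Assumption~\ref{ass}, the sample size needed in the sense of (ii), and sufficient for $\hat\theta$ to have error at most $\eps$ with probability $3/4$, is of exact order
	\[
		\frac{1}{\eps^2c_1^h\,h}\quad\text{if }c_1=c_2,\qquad\qquad
		\frac{1}{\eps^2c_1^h\log h}\quad\text{if }c_1>c_2 .
	\]
	The implied constants do not depend on $h$ or on $\eps\le1/C$.
\end{cor}

For every choice of $c_1,\dots,c_b$, the sample size therefore grows like a power of $|U|=b^h$. By comparison, Gaussian latent trees above the Kesten--Stigum threshold can be learned from a polylogarithmic number of observations \citep{MRS}.

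\subsection{The estimator}\label{ssec:estimator}

Call an ordered pair $(v,w)$ of distinct nodes \emph{close} if $v^-=w^-$, or if $v=w^-\in U$.

\begin{lemma}[Ties]\label{lem:tie}
	Let Assumption~\ref{ass} hold and let $(v,w)$ be close. The law of $\hX_w/\hX_v$ has at most $\Delta+1$ atoms. Each atom $q$ has a coefficient $m_q>0$ such that
	\begin{equation}\label{eq:tie}
		\P(\hX_w=q\hX_v)=m_q\,\E\min(1/\hX_v,\,q/\hX_w)\ge\min(\kappa_v,\kappa_w)/C .
	\end{equation}
	\begin{enumerate}[label=(\alph*),nosep]
		\item If $v^-=w^-=s$ and $\pa(v)=\{s\}$, the largest atom is $c_{sw}/c_{sv}$, with coefficient $c_{sv}$.
		\item If $(v,w)\in E$, the smallest atom is $c_{vw}$, and the coefficients add up to one.
	\end{enumerate}
\end{lemma}

We cannot compute $\hX_v$ without knowing $\theta$. The first step below produces, for each observation, a multiple $S_v=a_v\hX_v$ with an unknown constant $a_v$. The second step estimates these constants. A value of a ratio is \emph{repeated} if it occurs in at least two observations.

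\smallskip\noindent\emph{Step 1: alignment.} Put $S_v=X_v$ for $v\in U$. Treat the latent nodes $s$ in order of decreasing depth. Let $j=j(s)$ be the second node of a tournament with source $s$, so that $\pa(j)=\{s\}$. Put $q_{sj}=1$. For $w\in K(s)\setminus j$, let $q_{sw}$ be the largest repeated value of $S_w/S_j$. Define
\[
	S_s=\min_{w\in K(s)}S_w/q_{sw}.
\]
Each edge $(v,w)$ that has not yet received a value is a close pair. For such an edge, let $q_{vw}$ be the smallest repeated value of $S_w/S_v$.

\smallskip\noindent\emph{Step 2: scales.} With superscripts numbering the observations, put
\[
	\hat m(v,w,q)=\frac{\#\{l:S_w^{(l)}=qS_v^{(l)}\}}{\sum_{l=1}^n\min(1/S_v^{(l)},\,q/S_w^{(l)})}.
\]
This is the usual estimator of an exponential rate from censored data. Set $\hat a_v=1$ for $v\in U$. For latent $s$ there are two cases.
\begin{itemize}[nosep]
	\item If $s$ has a successor $w\ne j(s)$, set $\hat a_s=\hat m(j(s),w,q_{sw})$.
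	\item Otherwise, (I1) provides a child $w$ of $s$ with $w^-=s^-$. Set $\hat a_s=\sum_q\hat m(s,w,q)$, the sum being over the repeated values $q$ of $S_w/S_s$.
\end{itemize}
Finally, $\hat\theta$ has the components
\[
	\hat c_{vw}=q_{vw}\,\hat a_v/\hat a_w,\qquad (v,w)\in E .
\]
If a required repeated value does not exist, $\hat\theta$ is arbitrary. With high probability Step~1 makes no error at all, which is why errors do not accumulate with depth.

\section{Discussion}

A single quantity, the visibility, controls both the recovery of a latent variable and the estimation of the edge weights. It is given by an effective resistance on the tree of shortest paths. For bounded degrees and weights bounded away from one, it decays exponentially with the distance to the observed nodes. The weights of a deep latent part are then identifiable, but learning them takes exponentially many observations.

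The results have limits. The factors $h$ and $\log h$ in Corollary~\ref{cor:reg} come from unusually small factors near the leaves, so they rely on the Fr\'echet law and not just on its upper tail. The estimator uses exact ties and is not designed for data with measurement error. The lower bound remains valid for such data, because independent noise cannot make two laws easier to distinguish. We have not treated graphs with several sources, infinite graphs with tournaments of unbounded size, or the logarithmic gap in Proposition~\ref{prop:est} for irregular graphs.

\appendix

\section{Proofs and additional results for Section~\ref{sec:vis}}

\begin{lemma}\label{lem:sub}
	Let $M=M(Z)\ge0$ be a nondecreasing function of the factors, homogeneous of degree one, and put $F(\lambda)=\P(M\le1/\lambda)$. Then
	\[
		F(\lambda+\lambda')\le F(\lambda)F(\lambda').
	\]
	Consequently, $F(a)\le1/2$ implies $\E(1/M)\le2a$. In particular,
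	\begin{equation}\label{eq:med}
		\P(M_s\le3/\kappa_s)>1/2 .
	\end{equation}
\end{lemma}

\begin{proof}
	Let $Z'$ be an independent copy of $Z$. Then $\lambda Z\vee\lambda'Z'$ has the law of $(\lambda+\lambda')Z$. If $M(\lambda Z\vee\lambda'Z')\le1$, then $M(\lambda Z)\le1$ and $M(\lambda'Z')\le1$. This proves the first claim. Next, $\E(1/M)=\int_0^\infty F\le a\sum_{j\ge0}F(a)^j$. Finally, if \eqref{eq:med} failed, we would have $\kappa_s\le\E(1/M_s)\le2\kappa_s/3$.
\end{proof}

We use the following theorem of \citet{L92}; see also \citet[Chapter~5]{LP}. Let the edges of a finite rooted tree be open independently, and let $\pi_v>0$ be the probability that the path from the root to $v$ is open. Give the edge $(v^-,v)$ the resistance $1/\pi_v-1/\pi_{v^-}$, and let $R$ be the effective resistance between the root and the leaves. Then an open path joins the root to a leaf with probability at most $2/(1+R)$.

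\subsection{Proof of Proposition~\ref{prop:res}}

Only the branch of $s$ and the ratios $t_v/t_s$ are involved, so we may take $s=o$. Put $\lambda=1/x$. The probability in \eqref{eq:two} is $F(\lambda)=\P(M_o\le1/\lambda)$.

Call the edge $(v^-,v)$ \emph{$\lambda$-open} if $t_vN_v\le1/\lambda$. Let $I_v$ be the indicator of this event and $p_v=e^{-\lambda(t_v-t_{v^-})}$ its probability. By \eqref{eq:hat}, $F(\lambda)$ is the probability that an open path in the tree joins $o$ to $U$. The edges of a path from $o$ lie in distinct tournaments, so the path to $v$ is open with probability $\pi_v=e^{-\lambda(t_v-1)}$. Note that $r_\lambda(v)=1/\pi_v-1/\pi_{v^-}$.

\emph{Upper bound.} Let $f_w$ be the probability that no open path in $B(w)$ joins $w$ to $U$. It is zero for $w\in U$. For latent $w$, the branches of the successors are independent of each other and of $(I_v,v\in K(w))$. Hence
\[
	f_w=\E\prod_{v\in K(w)}\{1-I_v(1-f_v)\}\ge\prod_{v\in K(w)}\{1-p_v(1-f_v)\}.
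\]
The inequality is Harris's, since the terms of the product are nonnegative, nondecreasing functions of $Z$. The right-hand side is the recursion for independent edges, and it is nondecreasing in each $f_v$. By induction, $F(\lambda)$ is at most its value for independent edges. Now apply Lyons's theorem to the tree formed by the paths from $o$ that stop at their first node in $U$.

\emph{Lower bound.} Let $\mu$ attain the minimum in \eqref{eq:R}. Put $\xi_u=\prod_{v\in(o,u]}I_v/p_v$ and $W=\sum_{u\in U}\mu(\{u\})\,\xi_u$. Telescoping along paths gives
\[
	W=1+\sum_{v\ne o}\mu_vD_v,\qquad D_v=\xi_{v^-}\,(I_v/p_v-1).
\]
We have $\E D_v=0$ and $\E D_v^2=(1/p_v-1)/\pi_{v^-}=r_\lambda(v)$. Suppose that $(v^-,v)$ and $(w^-,w)$ lie in different tournaments, with $|v|\ge|w|$. Then $I_v$ is independent of $(\xi_{v^-},D_w)$, so $\E D_vD_w=0$. Each tournament contributes at most $k-1$ terms. The Cauchy--Schwarz inequality within each tournament yields $\E W^2\le1+(k-1)R_o(\lambda)$. Since $F(\lambda)\ge\P(W>0)\ge1/\E W^2$, this proves \eqref{eq:two}.

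\emph{Proof of \eqref{eq:kappa}.} The ratio $r_\lambda(v)/\lambda=\int_{t_{v^-}}^{t_v}e^{\lambda(y-1)}\,dy$ increases with $\lambda$. Thus $R_o(3\lambda_o)\ge3$ and $F(3\lambda_o)\le1/2$. Lemma~\ref{lem:sub} gives $\kappa_o\le\E(1/M_o)\le6\lambda_o$.

In the other direction, $F(\lambda_o)\ge1/k$. With $m=\lceil\log_2k\rceil$, the same lemma gives $F(\lambda_o/m)\ge k^{-1/m}\ge1/2$. Hence $\kappa_o\ge\frac12(1-e^{-\lambda_o/m})\ge\frac14\min(1,\lambda_o/m)$. \qed

\subsection{Proof of Corollary~\ref{cor:reg}}

We have $k\le b+1$. By \eqref{eq:two}, $R_o(\lambda)\to0$ implies $F(\lambda)\to1$, and $R_o(\lambda)\to\infty$ implies $F(\lambda)\to0$. In addition, $\kappa_o\ge F(\lambda)(1-e^{-\lambda})$ for all $\lambda$, and $\kappa_o\le2\lambda$ whenever $F(\lambda)\le1/2$.

\emph{Case 1: all weights equal $c$.} By symmetry,
\[
	R_o(\lambda)=\sum_{j=1}^hb^{-j}\bigl(e^{\lambda(c^{-j}-1)}-e^{\lambda(c^{1-j}-1)}\bigr).
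\]
Take $\lambda=\gamma\ell_h$ with $\ell_h=c^hh\log b$. If $\gamma>1$, the last term tends to infinity. Let $\gamma<1$. The terms with $j\le h/2$ add up to at most $\exp(\lambda c^{-h/2})-1\to0$. For large $h$ and $j>h/2$ we have $hc^{h-j}\le j$, so the $j$th term is at most $b^{-(1-\gamma)j}$. Hence $R_o(\lambda)\to0$.

It follows that $1/(\ell_hM_o)\to1$ in probability. These variables are uniformly integrable by Lemma~\ref{lem:sub}. Since $\ell_h\to0$, we obtain $\kappa_o\sim\ell_h$.

\emph{Case 2: $c_1=c_2$.} For the lower bound, restrict $\mu$ in \eqref{eq:R} to a binary subtree with weights $c_1$ and use Case~1. The upper bound follows from the union bound $F(\lambda)\le b^h\exp\{-\lambda(c_1^{-h}-1)\}$.

\emph{Case 3: $c_1>c_2$.} Put $\rho=c_1/c_2$ and $\lambda=\gamma c_1^h\log h$. At most $(bh)^j$ leaves are reached by a path with exactly $j$ weights different from $c_1$. Such a leaf $u$ has $t_u\ge\rho^jc_1^{-h}$. Choose $\gamma$ so that $\gamma\rho^j\ge2j+1$ for all $j\ge0$. Then
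\[
	F(\lambda)\le e^\lambda\sum_{j\ge0}(bh)^jh^{-2j-1}\to0 .
\]
For the lower bound, take $\gamma=1/(2\rho)$ and $m=\lfloor h/2\rfloor$. Consider the $m$ leaves whose path uses the weight $c_2$ at one of its first $m$ steps and $c_1$ at all other steps, choosing one such leaf for each step. Let $\mu$ be uniform on them. Their paths are disjoint after they leave the path with all weights $c_1$. Therefore
\[
	R_o(\lambda)\le\{\exp(\lambda c_1^{-m})-1\}+m^{-1}\exp(\lambda\rho c_1^{-h})=o(1)+\sqrt h/m\to0 .
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:inf}}

Let $M^{(n)}$ and $R^{(n)}$ be $M_o$ and $R_o$ for $U=\{u:|u|=n\}$. Then $M^{(n)}$ increases to a limit $M^{(\infty)}$, and $\hX=X_o\vee M^{(\infty)}$.

\emph{Step 1. If $\lambda>d$, then almost surely no node starts an infinite $\lambda$-open path in its branch.} Fix $s$. A cutset $\Pi$ with $\sum_{v\in\Pi}e^{-\lambda t_v}<e^{-\lambda t_s}$ avoids the path from $o$ to $s$. Every infinite path from $s$ in $B(s)$ then meets $\Pi$. The probability that one of them is open is at most $e^{\lambda t_s}\sum_{v\in\Pi}e^{-\lambda t_v}$, which can be made arbitrarily small.

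By K\"onig's lemma, only finitely many nodes of $B(s)$ are then joined to $s$ by an open path. By \eqref{eq:run}, changing $X_s$ within the range $t_sX_s\le1/\lambda$ changes only finitely many variables in $B(s)$.

\emph{Step 2. If $0<\lambda<d$, then $\P(M^{(\infty)}\le1/\lambda)>0$.} Choose $\lambda'\in(\lambda,d)$ and put $\gamma=\inf_\Pi\sum_{v\in\Pi}e^{-\lambda't_v}>0$. Give the edge $(v^-,v)$ the capacity $e^{-\lambda't_v}$. By the max-flow min-cut theorem, there is a probability measure $\mu$ on level $n$ with $\mu_v\le e^{-\lambda't_v}/\gamma$ for $0<|v|\le n$. Hence
\[
	R^{(n)}(\lambda)\le\frac1\gamma\sum_{0<|v|\le n}\mu_v\int_{t_{v^-}}^{t_v}\lambda e^{-(\lambda'-\lambda)y}\,dy\le\frac{\lambda}{\gamma(\lambda'-\lambda)},
\]
because the intervals of integration along any path are disjoint. By \eqref{eq:two}, $\P(M^{(n)}\le1/\lambda)$ is bounded away from zero. Let $n\to\infty$.

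\emph{Proof of (i).} For $x,y<1/d$, put $\lambda=1/\max(x,y)>d$. Build two configurations from the same factors $Z_v$, $v\ne o$, with source values $x$ and $y$. By Step~1 they differ at finitely many nodes. They thus belong to the same tail events.

\emph{Proof of (ii).} By Step~2, $P_x(\hX=x)=\P(M^{(\infty)}\le x)>0$. For $y\ne x$, choose $z>1/d$ strictly between $x$ and $y$. The tail event $\{\hX\le z\}$ has positive probability under the smaller source value, by Step~2, and probability zero under the larger one.

\emph{Proof of (iii).} If $d>0$ and $z>1/d$, the events $\{\hX\le z\}$ and $\{X_o>z\}$ are disjoint and have positive probabilities. So $\F$ is not independent of $X_o$, and hence not trivial.

Let $d=0$ and $A\in\F$. Fix $n$, and let $X'$ be obtained by resampling the factors of depth at most $n$. The variables $N_v$ with $|v|>n$ are unchanged. Almost surely, the conclusion of Step~1 holds for all $\lambda\in\{1,1/2,1/3,\dots\}$ at once. Applying it to the finitely many nodes of depth $n$ shows that $X$ and $X'$ differ at finitely many nodes. So the indicator of $A$ is almost surely the same for $X$ and $X'$, and $A$ is independent of $(Z_v,|v|\le n)$. As $n$ is arbitrary, $\P(A)\in\{0,1\}$. \qed

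\section{Proofs and additional results for Section~\ref{sec:est}}

\subsection{Auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
	Put $s=w^-$, $G_s=X_s$ and $G_i=Z_i$ for $i\in K(s)$. These are at most $\Delta+1$ independent Fr\'echet variables with scale one. By \eqref{eq:N},
	\[
		X_v=\bigvee_i\alpha_iG_i,\qquad X_w=\bigvee_i\beta_iG_i,
	\]
	with coefficients in $\{0\}\cup[\eta^2,1]$ and $\sum_i\alpha_i=\sum_i\beta_i=1$. The variables $M_v$, $M_w$ and $(G_i)$ are independent. Each of $M_v$ and $M_w$ is either identically zero or has no atoms.

	For $q>0$, let $J=\{i:\beta_i=q\alpha_i>0\}$, $m_q=\sum_{i\in J}\alpha_i$ and $G=\bigvee_{i\in J}\alpha_iG_i$. Then $\hX_v=G\vee A$ and $\hX_w/q=G\vee A'$, where
	\[
		A=M_v\vee\bigvee_{i\notin J}\alpha_iG_i,\qquad qA'=M_w\vee\bigvee_{i\notin J}\beta_iG_i .
	\]
	The pair $(A,A')$ is independent of $G$, and $\P(A=A'>0)=0$. If $J$ is empty, $q$ is therefore not an atom. Otherwise, up to a null set, $\hX_w=q\hX_v$ holds if and only if $G\ge A\vee A'$. Since $1/G$ is exponential with rate $m_q$,
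	\[
		\P(G\ge A\vee A')=\E\bigl(1-e^{-m_q/(A\vee A')}\bigr)=m_q\,\E\frac{1}{G\vee A\vee A'} .
	\]
	This is the equality in \eqref{eq:tie}.

	For the inequality, note that $q\ge\eta^2$ and $m_q\ge\eta^2$. Put $x=3/\{\eta^2\min(\kappa_v,\kappa_w)\}$. By \eqref{eq:med}, each of the events $M_v\le x$ and $M_w\le qx$ has probability at least $1/2$. The remaining part of $A\vee A'$ has scale at most $1+1/q\le x$. Thus
	\[
		\P(G\ge A\vee A')\ge\tfrac14e^{-1}(1-e^{-\eta^2/x})\ge\min(\kappa_v,\kappa_w)/C .
	\]

	In case (a), only $\alpha_s$ and $\alpha_v$ are positive. The atoms are $c_{sw}/c_{sv}$ and, if $(v,w)\in E$, also $c_{vw}$, which is smaller by \eqref{eq:crit}. In case (b), $\alpha_i>0$ implies $\beta_i>0$, so the coefficients add up to one. If $v=s$, the only atom is $c_{vw}$. Otherwise the atoms are $c_{vw}$ and the larger values $c_{iw}/c_{iv}$ for $i\in\pa(v)$.
\end{proof}

\begin{lemma}\label{lem:succ}
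	Under Assumption~\ref{ass}, $\kappa_v\le C\kappa_s$ for all $v\in K(s)$.
\end{lemma}

\begin{proof}
	Put $x=3/\kappa_v$. The events $c_{sv}X_s>x$, $N_v\le x$ and $M_v\le x$ are independent. Together they imply $\hX_v=c_{sv}X_s$, and hence $\hX_s=X_s$. By \eqref{eq:med}, $\kappa_s\ge\frac12e^{-1/3}(1-e^{-\eta\kappa_v/3})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:est}}

\begin{proof}[Proof of the upper bound (i)]
	Put $\delta=\eps/8$. For a close pair $(v,w)$ and an atom $q$ of $\hX_w/\hX_v$, let $p$ be the probability in \eqref{eq:tie} and let $Y=\min(1/\hX_v,q/\hX_w)$. If $np<3$ for some pair and atom, then $n\kappa_*\le C$ and the claim is trivial. We assume the contrary. Let $\Omega$ be the event that, for all close pairs and all their atoms:
	\begin{enumerate}[label=(\arabic*),nosep]
		\item the number of observations with $\hX_w=q\hX_v$ is within $\delta np$ of $np$;
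		\item the sample mean of $Y$ is within $\delta\,\E Y$ of $\E Y$;
		\item no value of $\hX_w/\hX_v$ other than an atom is repeated.
	\end{enumerate}
	Property (3) holds almost surely. By Chernoff's bound, (1) fails with probability at most $2\exp(-np\delta^2/3)$. Markov's inequality and Lemma~\ref{lem:sub}, applied to $1/Y$, give $\P(Y\ge2j\,\E Y)\le2^{-j}$ for all integers $j\ge1$. By Bernstein's inequality, (2) fails with probability at most $2\exp(-n\delta^2/C)$. Each node belongs to at most $C$ close pairs. In view of \eqref{eq:tie}, the probability that $\Omega$ fails is therefore bounded as stated in (i).

	On $\Omega$, the repeated values are exactly the atoms. Define $a_v=1$ for $v\in U$ and $a_s=c_{s,j(s)}\,a_{j(s)}$ for latent $s$. We claim that
	\begin{equation}\label{eq:exact}
		S_v=a_v\hX_v\quad(v\in V),\qquad q_{vw}=c_{vw}a_w/a_v\quad((v,w)\in E).
	\end{equation}
	The first identity is clear for $v\in U$. Suppose it holds for the successors of a latent node $s$, and write $j=j(s)$. Lemma~\ref{lem:tie}(a) gives $q_{sw}=a_wc_{sw}/(a_jc_{sj})=c_{sw}a_w/a_s$ for $w\in K(s)\setminus j$. The same formula holds for $w=j$. Hence
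	\[
		S_s=a_s\min_{w\in K(s)}\hX_w/c_{sw}=a_s\hX_s .
	\]
	By induction, the first identity holds at all nodes. Lemma~\ref{lem:tie}(b) then gives the second one for the remaining edges.

	By \eqref{eq:exact}, an atom $q$ of $\hX_w/\hX_v$ corresponds to the repeated value $qa_w/a_v$ of $S_w/S_v$. By (1), (2) and \eqref{eq:tie}, the statistic $\hat m(v,w,qa_w/a_v)$ differs from $a_vm_q$ by a factor of at most $\varrho=(1+\delta)/(1-\delta)$. In the first case of Step~2, the target is $a_jc_{sj}=a_s$, by Lemma~\ref{lem:tie}(a). In the second case it is $a_s\sum_qm_q=a_s$, by Lemma~\ref{lem:tie}(b). So $\hat a_s/a_s\in[\varrho^{-1},\varrho]$ for all $s$, and $|\hat c_e-c_e|\le\varrho^2-1\le\eps$ for all $e\in E$.
\end{proof}

\begin{proof}[Proof of the lower bound (ii)]
	\emph{Step 1. There is a latent node $s$ with $\sum_{v\in\ch(s)}\kappa_v\le C\kappa_*$.} Let $s_0$ be latent with $\kappa_{s_0}=\kappa_*$, and let $s_1$ be the last node of a tournament with source $s_0$. By Lemma~\ref{lem:succ}, $\kappa_{s_1}\le C\kappa_*$. If $s_1$ is observed, then $1\le C\kappa_*$ and we can take $s=s_0$. If $s_1$ is latent, take $s=s_1$. Then $\ch(s)=K(s)$, and Lemma~\ref{lem:succ} applies once more.

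	\emph{Step 2. The alternative.} We rescale the node $s$, as in the non-identifiability argument of \citet{AS} for a node with one child. Put $\delta=3\eps/\eta$. Obtain $\theta'$ by multiplying the weights of the edges leaving $s$ by $1+\delta$ and dividing those of the edges entering $s$ by $1+\delta$. This preserves \eqref{eq:crit}, and $\|\theta'-\theta\|_\infty\ge3\eps$.

	By \eqref{eq:cvv}, $(1+\delta)c'_{ss}=c_{ss}+\delta$. The same recursion gives $|c'_{vv}-c_{vv}|\le C\delta$ for $v\in\ch(s)$, and $c'_{vv}=c_{vv}$ for all other nodes. Also $c_{sv}\le1-c_{vv}\le1-\eta$. For small $\eps$, the vector $\theta'$ thus lies in $\Theta$ and satisfies Assumption~\ref{ass} with $\eta/2$.

	Under $\theta'$, replace the latent variable $X_s$ by $(1+\delta)X_s$. The resulting vector solves \eqref{eq:model} with the original edge weights. Only the noise terms $H_i=c_{ii}Z_i$ with $i\in J:=\{s\}\cup\ch(s)$ are different. Their scales change from $m_i=c_{ii}$ to values $m_i'$ with $|m_i'/m_i-1|\le C\eps$.

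	\emph{Step 3. Censoring.} Put $M=\min_{v\in\ch(s)}M_v$. This is a function of $(Z_i,i\notin J)$, and the same function under both parameters. Replace $H_i$ by $H_i\vee M$ for all $i\in J$. All edge weights are below one, so $X_v\vee M_v$ is unchanged for every $v\in\ch(s)$. Every descendant of $s$ lies in the branch of a child of $s$. Hence $X_U$ is unchanged. It follows that $X_U$ is a function of $(Z_i,i\notin J)$ and $(H_i\vee M,i\in J)$, the same under $\theta$ and $\theta'$.

	Given $(Z_i,i\notin J)$, the variables $1/(H_i\vee M)$ are independent exponential variables censored at $1/M$. The Kullback--Leibler divergence between two such laws, with rates $m_i\le1$ and $m_i'$, is
	\[
		(1-e^{-m_i/M})\Bigl(\frac{m_i'}{m_i}-1-\log\frac{m_i'}{m_i}\Bigr)\le C\eps^2\sum_{v\in\ch(s)}(1-e^{-1/M_v}).
	\]
	Take expectations, sum over $i\in J$ and use Step~1. The divergence between the two laws of the sample is at most $Cn\eps^2\kappa_*$.

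	An estimator as in (ii) lies within $\eps$ of $\theta$ with probability at least $3/4$ under $\theta$ and at most $1/4$ under $\theta'$. The total variation distance between the two laws is then at least $1/2$. Pinsker's inequality gives $Cn\eps^2\kappa_*\ge1/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:est}}

By Corollary~\ref{cor:reg}, the stated orders are those of $1/(\eps^2\kappa_o)$. Necessity follows from Proposition~\ref{prop:est}(ii), since $\kappa_*\le\kappa_o$.

For sufficiency, let constants also depend on $b$ and $c_1,\dots,c_b$. Put $\varphi(j)=j+2$ if $c_1=c_2$, and $\varphi(j)=\log(j+2)$ otherwise. The branch of a node $v$ of depth $m$ is regular of depth $h-m$. By Corollary~\ref{cor:reg} and \eqref{eq:kappa}, $\kappa_v$ is of order $c_1^{h-m}\varphi(h-m)$. Since $\varphi(h)\le(m+1)\varphi(h-m)$,
\[
	\frac{\kappa_v}{\kappa_o}\ge\frac{c_1^{-m}}{C(m+1)}\ge\frac{m+1}{C'} .
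\]
The bound in Proposition~\ref{prop:est}(i) is thus at most $C\sum_{m\ge0}b^m\exp\{-n\eps^2\kappa_o(m+1)/C\}$. This is below $1/4$ once $n\eps^2\kappa_o$ exceeds a constant. \qed

\begin{thebibliography}{99}

\bibitem[Asenova and Segers(2022)]{AS}
Asenova, S. and Segers, J. (2022). Max-linear graphical models with heavy-tailed factors on trees of transitive tournaments. arXiv:2209.14938.

\bibitem[Davis and Resnick(1989)]{DR}
Davis, R. A. and Resnick, S. I. (1989). Basic properties and prediction of max-ARMA processes. \emph{Adv. Appl. Probab.} 21, 781--803.

\bibitem[Dombry et al.(2018)]{DRS}
Dombry, C., Ribatet, M. and Stoev, S. (2018). Probabilities of concurrent extremes. \emph{J. Amer. Statist. Assoc.} 113, 1565--1582.

\bibitem[Evans et al.(2000)]{EKPS}
Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 410--433.

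\bibitem[Gissibl and Kl\"uppelberg(2018)]{GK}
Gissibl, N. and Kl\"uppelberg, C. (2018). Max-linear models on directed acyclic graphs. \emph{Bernoulli} 24, 2693--2720.

\bibitem[Gissibl et al.(2021)]{GKL}
Gissibl, N., Kl\"uppelberg, C. and Lauritzen, S. (2021). Identifiability and estimation of recursive max-linear models. \emph{Scand. J. Stat.} 48, 188--211.

\bibitem[Kesten and Stigum(1966)]{KS}
Kesten, H. and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37, 1463--1481.

\bibitem[Krali et al.(2023)]{KDK}
Krali, M., Davison, A. C. and Kl\"uppelberg, C. (2023). Heavy-tailed max-linear structural equation models in networks with hidden nodes. arXiv:2306.15356.

\bibitem[Lyons(1990)]{L90}
Lyons, R. (1990). Random walks and percolation on trees. \emph{Ann. Probab.} 18, 931--958.

\bibitem[Lyons(1992)]{L92}
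Lyons, R. (1992). Random walks, capacity and percolation on trees. \emph{Ann. Probab.} 20, 2043--2088.

\bibitem[Lyons and Peres(2016)]{LP}
Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.

\bibitem[Mossel(2004)]{Mo}
Mossel, E. (2004). Phase transitions in phylogeny. \emph{Trans. Amer. Math. Soc.} 356, 2379--2404.

\bibitem[Mossel et al.(2013)]{MRS}
Mossel, E., Roch, S. and Sly, A. (2013). Robust estimation of latent tree graphical models: inferring hidden states with inexact parameters. \emph{IEEE Trans. Inform. Theory} 59, 4357--4373.

\bibitem[Mossel and Steel(2004)]{MS}
Mossel, E. and Steel, M. (2004). A phase transition for a random cluster model on phylogenetic trees. \emph{Math. Biosci.} 187, 189--203.

\bibitem[Pemantle and Peres(2010)]{PP}
Pemantle, R. and Peres, Y. (2010). The critical Ising model on trees, concave recursions and nonlinear capacity. \emph{Ann. Probab.} 38, 184--206.

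\bibitem[Wang and Stoev(2011)]{WS}
Wang, Y. and Stoev, S. A. (2011). Conditional sampling for spectrally discrete max-stable random fields. \emph{Adv. Appl. Probab.} 43, 461--483.

\end{thebibliography}

\end{document}
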